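\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\GI}{\mathbf{L}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Cutoff for the Lamplighter with Ising Lamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{lamplighter graph, Ising model, cutoff, spectral gap, random interlacements}
\subjclass{60J27, 60K35, 82C20}

\begin{abstract}
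A lamplighter walks on the torus $\dZ_n^d$, crossing each edge at rate one, and at rate one resamples the lamp at its position according to the ferromagnetic Ising measure. We assume that the field is non-zero or that the temperature is above the critical one, and we prove that total variation cutoff occurs if and only if $d\ge2$. For $d=2$ it occurs at the cover time, for all such temperatures and fields. For $d\ge3$ it occurs at $n^d\log(n^d)/(2\lambda_*)$, where $\lambda_*$ is the decay rate of a Glauber dynamics driven by random interlacements. For $d\geq 2$ we also find the asymptotics of the spectral gap.
\end{abstract}

\maketitle

Put a two-state lamp at each vertex of a finite graph, and let a random walker resample the lamps that it meets. When the lamps are independent, a resampled lamp is at equilibrium for good. Convergence of the chain is then a question about the set of sites that the walker has missed, and it has been studied in this way since H\"aggstr\"om and Jonasson \cite{HJ}. On the torus $\dZ_n^d$ the answer is known to first order. Peres and Revelle \cite{PR} proved cutoff at the cover time for $d=2$, and Miller and Peres \cite{MP} proved cutoff at half the cover time for $d\ge3$. Other bases are treated in \cite{DDMP,DKN} and larger lamps in \cite{KP}. In all these works the lamps are independent.

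Abakumov et al.\ \cite{A} proposed to let the lamps interact, their main example being the Ising model at high temperature on the torus. For this chain they obtained a logarithmic Sobolev constant of order $n^{d+2}$. They also pointed out that this constant is poorly suited to the study of convergence to equilibrium on lamplighter graphs. Salez, Tikhomirov and Youssef \cite{STY} later showed, for independent lamps, that the modified logarithmic Sobolev constant is just as large. To our knowledge the mixing time with interacting lamps has remained unknown.

Here we determine it, together with the spectral gap, for the lamplighter that crosses each edge and updates at rate one. We cover the whole phase diagram of the Ising model except the coexistence segment and its critical endpoint, where the conclusions fail. In dimension two the interaction turns out to be invisible to first order. In higher dimensions it changes the location of the cutoff.

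Two features separate this chain from those studied before. First, a lamp is resampled given neighbors that may still remember the initial state, so visiting every site is not enough, and the order of the visits matters. Second, the chain is a Glauber dynamics whose clocks are strongly dependent. The cutoff theorems of Lubetzky and Sly \cite{LS1,LS2} use independent clocks, and the hypercontractive step of \cite{LS1} is not available, since the logarithmic Sobolev constant far exceeds the mixing time. Comparison theorems for systematic scans, such as \cite{GM,BR}, concern sweeps that update each site once.

We borrow three tools: the censoring inequality of Peres and Winkler \cite{PW}, the reduction to a sparse update support of \cite{LS1}, and the second moment bound with conditioning on excursions of \cite{MP}. Two further steps make them work together. We attach a depth to an arbitrary sequence of updates, and show that the memory of a spin decays exponentially in the depth (Lemma \ref{lem:depth}). We then replace hypercontractivity by a bottleneck argument: outside a very unlikely event, everything that a box remembers passes at some moment through a small number of spins (Lemma \ref{lem:smooth}).

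Section 1 defines the dynamics and states the results. Section 2 contains the proofs. Section 3 computes or bounds the constants in some special cases.

\section{Setting and results}

Let $G=\dZ_n^d$ and $N=n^d$, and let $\nu$ be the uniform measure on $G$. Fix $\beta\ge0$ and $h\in\mathbb{R}$. The Ising measure on $\Omega=\{-1,1\}^G$ is
$$
\mu(\sigma)\propto\exp\Big(\beta\sum_{\{x,y\}:\,x\sim y}\sigma(x)\sigma(y)+h\sum_x\sigma(x)\Big).
$$
Write $\sigma^x$ for $\sigma$ flipped at $x$, and set $c_x(\sigma)=\mu(\sigma^x)/(\mu(\sigma)+\mu(\sigma^x))$. We study the process $(\sigma_t,X_t)$ on $\Omega\times G$ with generator
$$
\GI f(\sigma,x)=\sum_{y\sim x}\big(f(\sigma,y)-f(\sigma,x)\big)+c_x(\sigma)\big(f(\sigma^x,x)-f(\sigma,x)\big).
$$
Thus the lamplighter repeatedly picks one of $2d+1$ options uniformly: a step to one of the neighbors, or an \emph{update}, which resamples the current lamp given all the others. The process is reversible for $\Pi=\mu\times\nu$.

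Let $\lambda$ be its spectral gap and $\trel=1/\lambda$. Let $\tmix(\delta)$ be the first time at which the total variation distance to $\Pi$ is at most $\delta$ from every initial state. There is \emph{cutoff} if $\tmix(\delta)/\tmix(1-\delta)\to1$ as $n\to\infty$ for every $\delta\in(0,1)$.

Our only assumption concerns the usual heat-bath dynamics on $\dZ^d$, with independent clocks of rate one. Let $E^\pm$ denote its expectation from the two constant configurations. We say that Hypothesis $(E)$ holds if, for some $C,c>0$,
$$
E^+\sigma_t(0)-E^-\sigma_t(0)\le Ce^{-ct}\qquad\text{for all }t\ge0 .
$$
Martinelli and Olivieri \cite[Theorem 3.1]{MO} derived $(E)$ from weak spatial mixing. It therefore holds when $h=0$ and $\beta<\beta_c(d)$ (see \cite[Lemma 2.1]{LS2}), and when $h\ne0$, where weak mixing is due to Ott \cite{Ott}.

\begin{theorem}\label{th:two}
Let $d=2$ and assume $(E)$. For every $\delta\in(0,1)$,
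$$
\trel\sim\frac1{2\pi}\,n^2\log n
\qquad\text{and}\qquad
\tmix(\delta)\sim\frac1\pi\,n^2\log^2n .
$$
\end{theorem}

These are the asymptotics of the maximal hitting time and of the cover time of the walk $X$.

For $d\ge3$ we need the random interlacements of Sznitman \cite{Sz}, in the following form. Let $W\subset\dZ^d$ be a box centered at $0$. For $y\in W$, let $e_W(y)$ be $2d$ times the probability that simple random walk from $y$ never returns to $W$. Take a Poisson number, with mean $u\,e_W(W)$, of independent lamplighters on $\dZ^d$ with initial law $e_W/e_W(W)$. Run each of them forever, one after the other, and carry out the finitely many updates that fall in $W$. Let $\fm_W(u)$ be half the difference between the expected final spins at $0$ from the all-plus and the all-minus configurations. We shall see that $\fm_W(u)$ decreases to a limit $\fm(u)$ as $W\uparrow\dZ^d$.

\begin{theorem}\label{th:high}
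Let $d\ge3$ and assume $(E)$. The limit
$$
\lambda_*=\lambda_*(d,\beta,h)=-\lim_{u\to\infty}\frac1u\log\fm(u)
$$
exists in $(0,\infty)$, and for every $\delta\in(0,1)$,
$$
\trel\sim\frac{N}{\lambda_*}
\qquad\text{and}\qquad
\tmix(\delta)\sim\frac{N\log N}{2\lambda_*}.
$$
\end{theorem}

\begin{proposition}\label{prop:one}
Let $d=1$ and assume $(E)$. Then $\trel$ and $\tmix(1/4)$ are of order $n^2$, and there is no cutoff.
\end{proposition}

\begin{remark}
Up to a change of time unit, $\GI$ is the generator of \cite{A} with flip rates $c_x/(2d)$. The ratio between the update rate and the jump rate matters in one place, Lemma \ref{lem:speed}, whose proof fails when updates are much faster than jumps. We do not claim Theorem \ref{th:high} in that case.
\end{remark}

\section{Proofs}

Hypothesis $(E)$ is in force throughout this section. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Distances are in the sup norm, and $B(x,r)$ is the box of center $x$ and radius $r$.

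\subsection{Words, chains and depth}

We build the process from the walk $X$, a Poisson process of update times, and independent uniform marks. An update sets the spin to $+1$ if its mark is below the conditional probability of $+1$, and to $-1$ otherwise. Let $\cW$ be the $\sigma$-field generated by the walk and the update times. Under $\dP$ the walk is stationary, and under $\dP_x$ it starts at $x$. We write $\dP^y$ for $\dP$ conditioned on the walk being at $y$ at the right end of the time interval considered. Read backward in time, the walk and the updates under $\dP^y$ have law $\dP_y$.

We use some standard facts on the walk \cite{AF,LP}. Its kernel satisfies $p_t(x,y)\le C(t^{-d/2}+N^{-1})$, and $|Np_t(x,y)-1|\le Ce^{-ct/n^2}$ for $t\ge n^2$. Let $\tau_z$ be the hitting time of $z$, and for $d\ge3$ let $\gamma_d$ be the expected number of visits to the origin of simple random walk on $\dZ^d$. Then
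\begin{equation}\label{eq:hit}
\dE\tau_z\asymp n^2\ \ (d=1),\quad
\dE\tau_z\sim\frac{n^2\log n}{2\pi}\ \ (d=2),\quad
\dE\tau_z\sim\frac{\gamma_dN}{2d}\ \ (d\ge3).
\end{equation}
Also $\dE_x\tau_z\le\dE\tau_z+Cn^2$ and $\dE_x\tau_z\le CN|x-z|$. If $T_z$ is the time of the first update at $z$, then $\dE_xT_z=\dE_x\tau_z+N$. Finally, if a hitting time $\tau$ of a Markov chain has mean at most $\tau^*$ from every state, Kac's formula gives
\begin{equation}\label{eq:kac}
\dE_x\tau^j\le j!\,(\tau^*)^{j-1}\dE_x\tau,
\qquad
\dE_xe^{\theta\tau}\le1+\frac{\theta\,\dE_x\tau}{1-\theta\tau^*}\quad(0\le\theta<1/\tau^*).
\end{equation}

A \emph{word} is a finite sequence of sites, and a subword is a subsequence. The word of the sites updated during $[a,b]$ is $w[a,b]$, and $w|_W$ is the subword of the letters of $w$ that lie in $W$. A word $w$ with independent marks defines a random increasing map $\Phi_w:\Omega\to\Omega$, whose kernel preserves $\mu$. We abbreviate $\Phi_{w[a,b]}$ to $\Phi_{[a,b]}$. The \emph{support} of a function on $\Omega$ is the set of sites on which it depends. A site $z$ is \emph{alive} if $\Phi_w(\cdot)(z)$ is not constant.

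Let $\bar\sigma=\mu(\sigma(z))$. Averaging over the marks only, set
$$
m_z^\pm(w)=\pm\big(E\,\Phi_w(\pm1)(z)-\bar\sigma\big)\in[0,2],
\qquad
m_z(w)=\tfrac12\big(m_z^+(w)+m_z^-(w)\big).
$$
By monotonicity, $m_z(w)$ is the probability that $z$ is alive. We put $m(t)=\dE\,m_z(w[0,t])$, and define $m^\pm(t)$ likewise. The censoring inequality \cite[Theorem 1.1]{PW} says that, from the top configuration, deleting updates increases the final law stochastically. The symmetric statement holds from the bottom one. Hence
\begin{equation}\label{eq:cens}
m_z^\pm(w)\le m_z^\pm(v)\qquad\text{whenever $v$ is a subword of $w$.}
\end{equation}

A nearest neighbor path $z=z_1,\dots,z_\ell$ is a \emph{chain} of $w$ at $z$, of length $\ell$, if $z_\ell\cdots z_1$ is a subword of $w$. Suppose that $w$ has no chain of length $\ell$ at $z$. Then $\Phi_w(\xi)(z)$ depends only on $\xi$ and on the marked updates inside $B(z,\ell)$, and it does not change if the other updates are deleted. We call this fact \emph{locality}.

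The \emph{depth} $D_z(w)$ is the largest $\ell\geq0$ such that every path $z_1,\dots,z_\ell$ from $z$ is a chain. For instance, let $q_j(z)$ be the word that lists $B(z,j)$ $j$ times. It contains every path of $j$ sites from $z$ as a subword, in both directions, so its depth at $z$ is at least $j$.

\begin{lemma}\label{lem:depth}
For every word $w$ and every site $z$,
$$
m_z(w)\le Ce^{-c\min(D_z(w),n)} .
$$
\end{lemma}

\begin{proof}
Let $\ell=\min(D_z(w),\lfloor n/3\rfloor)$. We claim that $m_z(w)\le m_z(v)$ for every word $v$ that has no chain of length $\ell+1$ at $z$. We may assume that $v$ contains $z$, since otherwise $m_z(v)=1$.

Call the last update at $z$ in $v$ \emph{needed}. Recursively, for each needed update and each neighbor $y$ of its site, call needed the last earlier update at $y$, if there is one. The needed updates form a subword $v'$ with $m_z(v')=m_z(v)$.

We embed $v'$ in $w$, from the last letter to the first. The last letter goes to the last $z$ in $w$. Any other needed update, at $x$ say, goes to the last $x$ in $w$ that precedes the images of all later needed updates at neighbors of $x$. By induction, this is the position reached by reading $w$ backward greedily along some chain of $v$ at $z$. Such a chain has length at most $\ell\le D_z(w)$, so the position exists.

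The embedding preserves the order of updates at adjacent sites. It also preserves the order of two needed updates at the same site, because they are separated by a needed update at a neighbor. Updates at distinct non-adjacent sites commute. So the image is a subword $w'$ of $w$ with $m_z(w')=m_z(v')$, and the claim follows from \eqref{eq:cens}.

Now let $v$ be produced by independent clocks of rate one during a time $t=\ell/(12d)$. It has a chain of length $\ell+1$ at $z$ with probability at most $(2dt)^{\ell+1}/(\ell+1)!\le1/2$. When it has none, $m_z(v)$ equals the corresponding quantity on $\dZ^d$, by locality. Averaging over $v$ and using $(E)$ gives $m_z(w)/2\le Ce^{-ct}$.
\end{proof}

Apply the lemma to $w=q_j(z)q_j(z')$, where $|z-z'|>2j+2$. The spins of $\Phi_w(+1)$ at $z$ and $z'$ are independent. With probability $1-Ce^{-cj}$ they agree with those of $\Phi_w(\xi)$, which has law $\mu$ when $\xi$ does. Thus covariances under $\mu$ decay exponentially, and
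\begin{equation}\label{eq:var}
\var_\mu\Big(\sum_z\sigma(z)\Big)\le CN .
\end{equation}

Comparing with the process started from $\mu\times\delta_x$, we see that the worst-case distance to $\Pi$ at time $t$ is at most
\begin{equation}\label{eq:coup}
\dP(\Phi_{[0,t]}\text{ is not constant})+\|p_t(x,\cdot)-\nu\|_{\rm TV}.
\end{equation}
The first term is at most $Nm(t)$. By translation invariance it is the same under every $\dP_x$. It also controls the gap, by a coupling argument like the one in \cite[Section 3]{PR}.

\begin{lemma}\label{lem:gap}
We have $\trel\ge\dE\tau_z$. If $d\ge2$ and $n$ is large, then for all $t$,
$$
e^{-\lambda t}\le2\,\dP(\Phi_{[0,t]}\text{ is not constant}).
$$
\end{lemma}

\begin{proof}
Let $\phi$ be the principal eigenfunction of the walk killed at $z$, with eigenvalue $\lambda_z$ and $\phi(z)=0$. The centered function $\phi(x)(\sigma(z)-\bar\sigma)$ is not changed by updates, so its Rayleigh quotient is $\lambda_z$. Since $\dP(\tau_z>t)\le e^{-\lambda_zt}$, we get $\trel\ge1/\lambda_z\ge\dE\tau_z$.

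For $d\ge2$, \eqref{eq:hit} now shows that $\lambda$ is below the gap of the walk. Let $\GI\psi=-\lambda\psi$ with $\psi\neq0$. The function $x\mapsto\mu(\psi(\cdot,x))$ solves the same equation for the walk, so it vanishes. Taking $\xi'$ with law $\mu$, we obtain
$$
e^{-\lambda t}\psi(\xi,x)=\dE_x\big[\psi(\Phi_{[0,t]}(\xi),X_t)-\psi(\Phi_{[0,t]}(\xi'),X_t)\big].
$$
Evaluate this where $|\psi|$ is maximal.
\end{proof}

\subsection{Proofs of Theorem \ref{th:two} and Proposition \ref{prop:one}}

\begin{proof}[Proof of Theorem \ref{th:two}]
Set $H=n^2\log n/(2\pi)$. We first show that for fixed $A>0$ and $\eps\in(0,1)$, large $n$ and all $t$,
\begin{equation}\label{eq:deep}
\dP\big(D_z(w[0,t])<A\log N\big)\le N^\eps e^{-(1-\eps)t/H}.
\end{equation}
Fix an integer $j$ and let $k=\lceil A\log N/j\rceil$. Cut a path of $jk$ sites from $z$ into $k$ blocks of $j$ sites, and let $y_1=z,y_2,\dots,y_k$ be the first sites of the blocks. The path is a subword of $q_j(y_1)\cdots q_j(y_k)$. There are at most $(2j+1)^{2k}$ such words. The depth is at least $jk$ as soon as each of them is a subword of the reversal of $w[0,t]$.

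Fix one of these words, and let $T$ be the time that the reversed process needs to produce it as a subword. Take $\theta=(1-\eps)/H$. By \eqref{eq:kac}, for large $n$,
$$
\dE_xe^{\theta T_y}\le1+\frac{2\,\dE_xT_y}{\eps H}\qquad\text{for all }x,y .
$$
The right side is bounded. It is $1+o(1)$ when $|x-y|\le3j$, since then $\dE_xT_y=O(N)=o(H)$. Consecutive letters of our word are within distance $3j$, and each $q_j(y_i)$ has a bounded number of letters. The strong Markov property gives $\dE e^{\theta T}\le C2^k$ for large $n$. So the left side of \eqref{eq:deep} is at most $C(2(2j+1)^2)^ke^{-\theta t}$. Choosing $j$ large proves \eqref{eq:deep}.

Let $t=bH\log N$ with $b>1$. We combine \eqref{eq:deep} with Lemma \ref{lem:depth}, taking $A$ large and $\eps$ small, and find
$$
\dP(\Phi_{[0,t]}\text{ is not constant})\le Nm(t)\le N^{1-b+o(1)} .
$$
By \eqref{eq:coup}, $\tmix(\delta)\le(1+o(1))H\log N$. By Lemma \ref{lem:gap}, $\liminf\lambda H\ge1-1/b$ for every $b>1$. Together with $\trel\ge\dE\tau_z$, this gives $\trel\sim H$.

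For the lower bound we argue as in \cite{PR}. Let $b<1$. By \cite[Section 9]{DPRZ}, there is $a>0$ such that, with probability tending to one, simple random walk leaves a disc of radius $n^a$ unvisited after $b\frac4\pi n^2\log^2n$ steps. Our walk jumps at rate $4$. So, from the all-plus state, some disc of radius $n^a$ is still entirely plus at any time $b'H\log N$ with $b'<b$, with probability tending to one. Under $\mu$ this event has probability at most $Ne^{-cn^{2a}}$, since the conditional probability of a plus spin is bounded away from one. As $H\log N=n^2\log^2n/\pi$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $j=\lceil A\log n\rceil$ with $A$ large, and run time backward. From $z$, the word $q_j(z)$ is produced as a subword in mean time $O(j^3n)$. So it is produced within time $n^2$ with probability $1-O(j^3/n)$.

Call a round the time needed to cover the cycle, followed by a further time $n^2$. Two rounds have mean duration $O(n^2)$. They give each $z$ two attempts, which both fail with probability $O(j^6/n^2)$. Hence, with probability tending to one, all depths are at least $j$ after two rounds. Lemma \ref{lem:depth} and \eqref{eq:coup} give $\tmix(1/4)=O(n^2)$.

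On the other hand, $\tmix(\delta)\ge\trel\log(1/(2\delta))$ for reversible chains, and $\trel\ge cn^2$ by Lemma \ref{lem:gap}. This gives both orders. For small $\delta$ it also gives $\tmix(\delta)\ge2\,\tmix(1/4)$, which excludes cutoff.
\end{proof}

\subsection{Proof of Theorem \ref{th:high}: the relaxation time}

From now on $d\ge3$ and $n$ is large. By Lemma \ref{lem:gap} and \eqref{eq:hit}, $\lambda N\le2d$. The walker can carry information along its own trajectory, so we first check that chains are short.

\begin{lemma}\label{lem:speed}
For all $y$, $z$, $u>0$ and $\ell\ge1$,
$$
\dP^y\big(w[0,uN]\text{ has a chain of length $\ell$ at }z\big)\le e^{20du}(2/3)^{\ell-1}.
$$
\end{lemma}

\begin{proof}
Let $\theta=20d/N$ and $g_\theta=\int_0^\infty e^{-\theta t}p_t\,dt$. Counting all the updates at $x'$ instead of the first one gives $\dE_xe^{-\theta T_{x'}}\le g_\theta(x,x')$. We have
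$$
g_\theta(x,x)\le\frac1{N\theta}+\int_0^\infty\Big(p_t(x,x)-\frac1N\Big)dt=\frac{1}{20d}+\frac{\dE\tau_x}N .
$$
So the resolvent equation and \eqref{eq:hit} give
$$
\sum_{x'\sim x}g_\theta(x,x')=(\theta+2d)g_\theta(x,x)-1\le\gamma_d-1+\tfrac1{10}+o(1).
$$
The constant $\gamma_d$ is the average of $(1-\frac1d\sum_i\cos k_i)^{-1}$ over $[-\pi,\pi]^d$, so it decreases with $d$ by Jensen's inequality. Since $\gamma_3=1.516\ldots$, the sum above is at most $2/3$.

Run time backward. By the strong Markov property, a given path is a chain with probability at most $e^{\theta uN}\prod_{i<\ell}g_\theta(z_i,z_{i+1})$. Sum over the paths.
\end{proof}

Next, let $T_A$ be the time of the first update in a set $A$ of $k$ sites. Then
\begin{equation}\label{eq:set}
\max_x\dE_xT_A\le CNk^{2/d-1}.
\end{equation}
Indeed, let $Z$ count the updates in $A$ up to time $t=Nk^{2/d-1}\ge n^2$. Then $\dE Z=k^{2/d}$. The bound $p_s(x,A)\le\min(1,Cks^{-d/2})+Ck/N$ gives
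$$
\dE Z(Z-1)\le2\,\dE Z\,\max_x\int_0^tp_s(x,A)\,ds\le C(\dE Z)^2 .
$$
Hence $\dP(Z>0)\ge c$. As the walk mixes in time $O(n^2)$, \eqref{eq:set} follows by repeated trials.

We now introduce a scale $U\le\log N$, and set $L=\lceil U^2\rceil$. A quantity is \emph{negligible} if, for every fixed $M$, it is at most $e^{-MU}$ once $U$ is large enough, uniformly in $n$. By Lemma \ref{lem:speed}, a chain of length $L$ at a given site during a time $O(UN)$ has negligible probability.

\begin{lemma}\label{lem:few}
We have $m(uN)\le Ce^{-cu}$ for $u\le\log N$. Moreover, for every $M$ there is an integer $k$ with the following property. Fix $K$, let $U$ be large enough, and let $\log^2U\le u\le U$. For every $y$ and every set $Q$ of at most $U^K$ sites, with $\dP^y$-probability at least $1-e^{-Mu}$, the support of $\Phi_{[0,uN]}|_Q$ is covered by $k$ boxes of radius $4u^2$.
\end{lemma}

\begin{proof}
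Fix $k\ge1$, take $u$ large, and let $\ell=\lceil u^2\rceil$ and $w=w[0,uN]$. Let $z_1,\dots,z_k$ be at mutual distances larger than $2\ell$. We claim that
\begin{equation}\label{eq:kpoint}
\dP^y(\text{each $z_i$ is alive and has no chain of length }\ell)\le C^ke^{-cuk^{1-2/d}},
\end{equation}
where $c$ and $C$ do not depend on $k$.

Let $j=\lfloor c_1uk^{1-2/d}\rfloor$, where $c_1$ is a small constant. For large $u$ we have $j+k\le\ell\le n$. Given a word with no such chains, the $k$ sites are alive independently, by locality. So by Lemma \ref{lem:depth} the left side of \eqref{eq:kpoint} is at most
$$
C^ke^{-cj}+\dP^y\Big(\sum_iD_{z_i}(w)<j\Big).
$$
On the last event there are paths from $z_1,\dots,z_k$, with $j+k$ sites in total, none of which is a chain. There are at most $(4d)^{j+k}$ such families of paths.

Fix a family and run time backward. As long as no path is completed, each path waits for an update at its next site, and these $k$ sites are distinct. By \eqref{eq:set} and \eqref{eq:kac}, the wait for an update at one of them has exponential moment at most $2$ at $\theta=c_2k^{1-2/d}/N$. Some path is completed after at most $j+k$ waits. The probability above is therefore at most $(8d)^{j+k}e^{-c_2uk^{1-2/d}}$. Choosing $c_1$ small proves \eqref{eq:kpoint}.

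The case $k=1$ and Lemma \ref{lem:speed} give the first assertion. For the second, choose $k$ with $ck^{1-2/d}\ge M+1$. Sum \eqref{eq:kpoint} over the $|Q|^k=e^{o(u)}$ tuples in $Q$, and apply Lemma \ref{lem:speed} at each site of $Q$. With probability at least $1-e^{-Mu}$, no site of $Q$ has a chain of length $\ell$, and the alive sites of $Q$ are covered by fewer than $k$ boxes of radius $2\ell$. By locality, the concentric boxes of radius $3\ell\le4u^2$ cover the support.
\end{proof}

The next lemma is our substitute for hypercontractivity. We write $\mu_B$ for the marginal of $\mu$ on $B$.

\begin{lemma}\label{lem:smooth}
Fix $K$ and $\eps\in(0,1)$, let $U$ be large, and set $s=\eps UN$. For every set $B$ of at most $U^K$ sites there is an event $\cS$, determined by the marked updates in $[0,s]$, such that:
\begin{itemize}
\item[(a)] $\dP(\cS^c)$ is negligible;
\item[(b)] on $\cS$, no site of $B$ has a chain of length $L$ in $w[0,s]$;
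\item[(c)] for every $\eta\in\{-1,1\}^B$,
$$
\dP\big(\cS,\ \Phi_{[0,s]}(\xi)|_B=\eta\text{ for some }\xi\ \big|\ \cW\big)\le e^{\eps U}\mu_B(\eta).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be the $L$-neighborhood of $B$ and $u=\log^2U$. Place $\lfloor\eps U/u\rfloor$ consecutive intervals of length $uN$ in $[0,s]$. Call such an interval $I$ \emph{thin} if the support of $\Phi_I|_Q$ has at most $\sqrt U$ sites. Fix $M$. By Lemma \ref{lem:few}, for large $U$ each interval is thin with probability at least $1-e^{-Mu}$, conditionally on everything that happens after it. So the probability that none is thin is at most $e^{-M\eps U/2}$. Let $\cS$ be the event that some interval is thin and that the property in (b) holds. Then (a) and (b) are satisfied.

On $\cS$, let $a$ be the left end of the last thin interval. By locality, $\Phi_{[a,s]}|_B$ depends on at most $\sqrt U$ spins. If it takes the value $\eta$, then it does so on a set of $\mu$-measure at least $c^{\sqrt U}\ge e^{-\eps U}$. On $\cS$, the indicator in (c) is thus at most
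$$
e^{\eps U}\mu\{\xi:\Phi_{[a,s]}(\xi)|_B=\eta\}.
$$
Let $\sigma'$ be the lamp process started from $\mu$. For each possible value $a_0$, the event $\cS\cap\{a=a_0\}$ is determined by $\cW$ and the marks after $a_0$. Given these, $\sigma'_{a_0}$ has law $\mu$. Summing over $a_0$, we bound the probability in (c) by $e^{\eps U}\dP(\sigma'_s|_B=\eta\,|\,\cW)=e^{\eps U}\mu_B(\eta)$.
\end{proof}

We can now identify the decay rate of $m$ with the gap. For independent clocks on $\dZ^d$ this identification is due to Holley; see the proof of \cite[Lemma 2.1]{LS2}.

\begin{proposition}\label{prop:mag}
Fix $K$. As $U\to\infty$, uniformly in $n$ with $\log N\ge U$ and in $0\le t\le KUN$,
$$
\log m(t)=-\lambda t+o(U).
$$
\end{proposition}

\begin{proof}
Since $e^{-\lambda t}\ge e^{-2dKU}$, negligible terms can be absorbed in $e^{-\lambda t}$.

For the upper bound, fix $\eps$ and let $s=\eps UN$. We show that $m(t)\le e^{C\eps U-\lambda t}$. This is trivial for $t\le s$, so let $t>s$. Set $\psi=e^{(t-s)\GI}(\sigma(z)-\bar\sigma)$, so that $\Pi(|\psi|)\le e^{-\lambda(t-s)}$. Let $B=B(z,L)$, and let $\rho(x)$ be the $\dP_x$-probability that $w[0,t-s]$ has a chain of length $L$ at $z$. Then $\nu(\rho)$ is negligible, and by locality
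$$
|\psi(\xi,x)|\le\min\{|\psi(\xi',x)|:\xi'|_B=\xi|_B\}+2\rho(x).
$$
The minimum is a function of $(\xi|_B,x)$. As $X_s$ is $\cW$-measurable with law $\nu$, Lemma \ref{lem:smooth} gives
$$
m^\pm(t)\le\dE\,|\psi(\Phi_{[0,s]}(\pm1),X_s)|\le e^{\eps U}\Pi(|\psi|)+2\nu(\rho)+2\dP(\cS^c),
$$
which is the required bound.

For the lower bound, let $t'=t+N$. Let $a$ be the maximum over $y$ and $z$ of the $\dP^y$-expected size of the support of $\Phi_{[0,t']}(\cdot)(z)$. Since $p_N\le2/N$, \eqref{eq:cens} shows that $z$ is alive with $\dP^y$-probability at most $2m(t)$. Hence, by Lemma \ref{lem:speed},
$$
a\le2(2L+1)^dm(t)+\sum_{\ell\ge L}(2\ell+3)^de^{20dt'/N}(2/3)^{\ell-1},
$$
and the sum is negligible. Apply the Markov property backward over $j$ intervals of length $t'$. It shows that the support of $\Phi_{[0,jt']}$ has expected size at most $Na^j$. By Lemma \ref{lem:gap}, $e^{-\lambda jt'}\le2Na^j$. Letting $j\to\infty$ gives $e^{-\lambda t'}\le a$. Thus $m(t)\ge cL^{-d}e^{-\lambda t}$.
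\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}, first part]
Fix $u$ and a box $W$ centered at $0$. We check that $w[0,uN]|_W$ converges in law to the word used to define $\fm_W(u)$. This is the ordered form of the local limit theorem of \cite{Win}.

Cut $[0,uN]$ into blocks of length $T=n^2\log^4n$, separated by gaps of length $n^2\log^2n$. With probability $1-o(1)$, the walk avoids $W$ during the gaps and the last incomplete block. Up to an error $o(1)$ in total variation, the blocks are independent stationary walks. A walk started next to $W$ or in $W$ meets $W$ during $[s_0,T]$ with probability $O(s_0^{1-d/2}+T/N)$. By time reversal, a block therefore first enters $W$ at $y$ with probability $(e_W(y)+o(1))T/N$. By the same estimate, the word that it then writes in $W$ converges in law to that of a lamplighter on $\dZ^d$ started at $y$. The Poisson limit theorem gives the claim.

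Hence $\dE\,m_0(w[0,uN]|_W)\to\fm_W(u)$, and $\fm_W(u)$ decreases in $W$ by \eqref{eq:cens}. By locality and Lemma \ref{lem:speed}, $\dE\,m_0(w[0,uN]|_W)$ is close to $m(uN)$ when $W$ is large, uniformly in large $n$. So $m(uN)\to\fm(u)$.

Now apply Proposition \ref{prop:mag} with $U=u$ and $t=uN$. It gives
$$
\lim_{u\to\infty}\ \limsup_{n\to\infty}\Big|\lambda N+\frac1u\log\fm(u)\Big|=0 .
$$
Therefore $\lambda N$ and $-u^{-1}\log\fm(u)$ converge to a common limit $\lambda_*\le2d$. It is positive by the first assertion of Lemma \ref{lem:few}.
\end{proof}

\subsection{Proof of Theorem \ref{th:high}: the mixing time}

From now on $U=\log N$, so negligible means smaller than every power of $1/N$. Fix a small $\eps>0$, and set
$$
s=\eps N\log N,\qquad t_*=\frac{\log N}{2\lambda}\sim\frac{N\log N}{2\lambda_*}.
$$
By Proposition \ref{prop:mag}, $m(bt_*)=N^{-b/2+o(1)}$ for bounded $b$.

The words written in distant boxes are dependent, mainly through the numbers of visits. Following \cite{MP}, we remove this dependence by stopping each box after a fixed number of excursions.

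\begin{lemma}\label{lem:dec}
Fix $K$ and let $t\le KN\log N$. For a site $x$ and an integer $r\in[\log N,\log^KN]$, set $W=B(x,r)$ and $W^+=B(x,r^{d+4})$. Let $\zeta$ be the first time at which $X\notin W^+$. There is a stopping time $\zeta'\ge\zeta$, defined in a translation invariant way, such that the word $v(x,r)=w[\zeta,\zeta']|_W$ has the following properties under $\dP$.
\begin{itemize}
\item[(a)] Outside an event of negligible probability, $\zeta\le N$ and $t\le\zeta'\le t+s$.
\item[(b)] If the boxes $B(x_i,r_i^{d+4}+1)$ are disjoint and $v_i=v(x_i,r_i)$, then for all functions $\phi_i\ge0$,
$$
\dE\prod_i\phi_i(v_i)\le\prod_i\Big(1+\frac C{\log N}\Big)\dE\phi_i(v_i).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Record the position of the walker after each jump and after each update. This gives a lazy walk with a symmetric kernel, whose holding steps are the updates. An \emph{excursion} is a piece of this walk that meets $W$, has its two endpoints outside $W^+$, and lies in $W^+$ otherwise. Let $\zeta_j$ be the time at which the $j$-th excursion ends. The points $X_{\zeta_j}$ form a Markov chain. Let $\kappa$ be its stationary law.

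\emph{Exit laws.} Let $\mathsf h(y,a)$ be the probability of leaving $W^+$ at $a$, starting from $y$. It is non-negative and harmonic in $y\in W^+$. By the Harnack inequality and the difference estimate \cite[Section 6.3]{LL}, it is constant in $y\in W$ up to a factor $1+O(r^{-d-3})$. As $\kappa$ is a mixture of these laws,
\begin{equation}\label{eq:harn}
\mathsf h(y,a)=(1+O(r^{-d-3}))\,\kappa(a),\qquad y\in W .
\end{equation}
For $y\in W$, let $\mathsf e(y,a)$ be the probability of leaving $W^+$ at $a$ with no visit to $W$ after step $0$, and let $\mathsf e(y)=\sum_a\mathsf e(y,a)$. Decomposing $\mathsf h(y,a)$ at the first return to $W$ gives $\mathsf e(y,a)=\kappa(a)(\mathsf e(y)+O(r^{-d-3}))$. In the interior of $W$ we have $\mathsf e(y)=0$. On its boundary, $\mathsf e(y)\ge c/r$ by gambler's ruin and transience. Hence
\begin{equation}\label{eq:esc}
\mathsf e(y,a)=(1+O(r^{-d-2}))\,\mathsf e(y)\kappa(a).
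\end{equation}

\emph{Proof of (a).} Let $\tau$ be the time needed to hit $W$ and then leave $W^+$, and let $\bar\tau=\dE_\kappa\tau$. By \eqref{eq:set}, the mean remaining time is always at most $\tau^*=CN/r$. In the long run, excursions occur at rate $1/\bar\tau$. This is at most the rate $2d|W|/N$ of jumps into $W$. Let $J$ be the least integer with $(J-1)\bar\tau\ge t+s/2$, and set $\zeta'=\zeta_J$. Then $J=O(r^d\log N)=O(r^{d+1})$.

By \eqref{eq:kac}, $\dE_\kappa e^{\theta\tau}\le\exp(\theta\bar\tau+2\theta^2\tau^*\bar\tau)$ for $|\theta|\tau^*\le1/2$. By \eqref{eq:harn}, the law of $X_{\zeta_{j+1}}$ given the past up to $\zeta_j$ is $(1+O(r^{-d-3}))\kappa$. We separate the increments $\zeta_{j+1}-\zeta_j$ according to the parity of $j$, and apply the Cauchy--Schwarz inequality. For $|\theta|\tau^*\le1/4$ this gives
$$
\dE e^{\theta(\zeta_J-\zeta_1)}\le2\exp\big((J-1)(\theta\bar\tau+4\theta^2\tau^*\bar\tau)\big).
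$$
Take $\theta=\pm(N\tau^*)^{-1/2}$. The probability that $|\zeta_J-\zeta_1-(J-1)\bar\tau|>s/8$ is then at most $\exp(C\log N-c\sqrt r\log N)$, which is negligible. The events $\zeta>N$ and $\zeta_1>s/8$ have negligible probability by \eqref{eq:kac}. As $\bar\tau\le s/8$, (a) follows.

\emph{Proof of (b).} Erase the interior of every excursion, keeping its place in the lazy walk, and let $\mathcal F$ be the $\sigma$-field generated by what remains. Given $\mathcal F$, the excursions are independent, and each is conditioned on its endpoints $a,a'$. The \emph{core} of an excursion is its part between the first and the last visit to $W$. By symmetry of the kernel, a core $\omega$ from $y$ to $y'$ has conditional probability proportional to $\mathsf e(y,a)\,p(\omega)\,\mathsf e(y',a')$, where $p(\omega)$ is the product of its transition probabilities. By \eqref{eq:esc}, this law is within a factor $1+O(r^{-d-2})$ of one that does not depend on $a,a'$.

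The word $v(x,r)$ is a function of the first $J$ cores. So its law given $\mathcal F$ is within a factor $1+O(1/r)$ of its unconditional law. In the setting of (b), all the words $v_j$ with $j\ne i$ are measurable for the $\sigma$-field $\mathcal F$ attached to the $i$-th box. We can therefore remove the factors $\phi_i(v_i)$ one at a time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}, lower bound on $\tmix$]
Let $t=bt_*$ with $0<b<1$, and choose $\eps$ so that $b/2+2d\eps<1/2$. One of $m^\pm(t+s)$ is at least $m(t+s)$. Say that it is $m^+$, the other case being symmetric. Start from all plus, with a stationary walker.

Let $v_z=v(z,L)$ and $Y=\sum_zm_z^+(v_z)$. By \eqref{eq:cens} and Lemma \ref{lem:dec}(a), $\dE\,m_z^+(v_z)\ge m(t+s)$ up to a negligible error. Hence $\dE Y\ge N^{1/2+c}$. We use Lemma \ref{lem:dec}(b) for distant pairs of sites and the bound $m_z^+\le2$ for the other pairs, and get
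$$
\dE Y^2\le(1+o(1))(\dE Y)^2+N^{o(1)}\dE Y .
$$
So $Y\ge N^{1/2+c}/2$ with probability tending to one.

Outside an event of negligible probability, $w=w[0,t]$ has no chain of length $L$, and all the times $\zeta'$ are at least $t$. Also $\zeta=0$ for all but $N^{o(1)}$ sites $z$. For these sites, locality and \eqref{eq:cens} give
$$
m_z^+(w)=m_z^+(w|_{B(z,L)})\ge m_z^+(v_z).
$$
Given $\cW$, the sum $\sum_z(\sigma_t(z)-\bar\sigma)$ then has mean at least $Y-N^{o(1)}$. By locality its conditional variance is at most $N^{1+o(1)}$. So it exceeds $N^{1/2+c}/4$ with probability tending to one. Under $\mu$ this has probability tending to zero, by \eqref{eq:var}. Thus the distance to $\Pi$ at time $t$ tends to one.
\end{proof}

For the upper bound we show that, after a last stretch of time $s$, only a sparse set of spins is remembered. Given $K$, call $A\subset G$ \emph{sparse} if it is a union of boxes $B_i=B(x_i,r_i)$, with $L\le r_i\le\log^KN$, such that the enlarged boxes $B(x_i,(3r_i)^{d+4}+1)$ are disjoint.

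\begin{lemma}\label{lem:sparse}
There is $K=K(\eps)$ such that, with $\dP$-probability tending to one, the support of $\Phi_{[0,s]}$ is contained in a sparse set.
\end{lemma}

\begin{proof}
Let $k$ be given by Lemma \ref{lem:few} for $M=2/\eps$. Set $R_1=10L$ and $R_{j+1}=R_j^{d+6}$. Apply that lemma, with $u=\eps\log N$, to each of the $N$ boxes $Q$ of radius $R_{2k}+L$. With probability $1-o(1)$ its conclusion holds for all of them, and there is no chain of length $L$. Let $S$ be the support of $\Phi_{[0,s]}$. By locality, a box of radius $R_{2k}$ then contains at most $k$ points of $S$ at mutual distances larger than $8L$.

Choose a maximal subset of $S$ with mutual distances larger than $8L$. We sort its points into groups, starting from singletons. A group of $j$ points carries a box of radius $R_j$ that contains the $8L$-neighborhoods of its points. Whenever the enlarged boxes of two groups meet, we merge the groups and keep one of the two centers. The growth of $R_j$ ensures that the new box contains both old ones.

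No group ever has more than $k$ points. Indeed, the first such group would have at most $2k$ points, and would lie in a box of radius $R_{2k}$. When the merging stops, the boxes form a sparse set that contains $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}, upper bound on $\tmix$]
Let $t=bt_*$ with $b>1+2\eps$, and set
$$
t_1=N+t+s,\qquad t_2=t_1+s,\qquad t_3=t_2+s .
$$
Fix an initial state $(\xi,x)$, a site $y$ and a sparse set $A=\bigcup_iB_i$. Let $\dP'$ be $\dP$ conditioned on $X_0=x$ and $X_{t_2}=y$. We claim that, uniformly in all these choices,
\begin{equation}\label{eq:main}
\Big\|\dP'(\sigma_{t_2}|_A\in\cdot)-\bigotimes_i\mu_{B_i}\Big\|_{\rm TV}\to0 .
\end{equation}

\emph{Step 1: a good event.} We have $\dP'\le2N^2\dP$, so negligible events for $\dP$ are negligible for $\dP'$. On the walk and the updates during $[N,t_1]$ we have the better bound $\dP'\le8\dP$, because $1/2\le Np_{t'}\le2$ for $t'\ge N$.

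Apply Lemma \ref{lem:dec} to the process after time $N$. It provides stopping times $\zeta'_i$, counted from time $N$, and words $v_i=v(x_i,3r_i)$. Set
$$
\phi_i=\sum_{z\in B(x_i,2r_i)}m_z(v_i).
$$
Outside a negligible event, Lemma \ref{lem:dec}(a), \eqref{eq:cens} and locality give $m_z(v_i)\le m_z(w[2N,N+t])$ for these $z$. By Proposition \ref{prop:mag},
\begin{equation}\label{eq:phi}
\dE\phi_i\le N^{-b/2+o(1)} .
\end{equation}
Let $\cS_i$ be the event of Lemma \ref{lem:smooth} for $B_i$ and the interval $[t_1,t_2]$, and let $\alpha_i=\dP(\cS_i^c\,|\,\cW)$. Let $\cA\in\cW$ be the event that $w[0,t_2]$ has no chain of length $L$, that $\zeta_i'\le t+s$ for all $i$, and that $\sum_i\alpha_i\le1/N$. Its complement has negligible probability.

\emph{Step 2: the law given the walk.} Condition on $\cW$ and assume that $\cA$ holds. By locality, the restrictions $\sigma_{t_2}|_{B_i}$ are independent. Let $\varrho_i$ be their laws. Let $\sigma'$ be the lamp process started from $\mu$ and driven by the same marks, so that $\sigma'_{t_2}$ has law $\mu$. Let $\Delta_i$ be the event that $\sigma_{t_1}$ and $\sigma'_{t_1}$ differ somewhere in $B(x_i,2r_i)$. As $v_i$ is a subword of $w[0,t_1]$, we have $\dP(\Delta_i\,|\,\cW)\le\phi_i$.

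Define a function $f_i$ on $\{-1,1\}^{B_i}$ by
$$
f_i(\eta)\mu_{B_i}(\eta)=\dP(\sigma_{t_2}|_{B_i}=\eta,\Delta_i,\cS_i\,|\,\cW)-\dP(\sigma'_{t_2}|_{B_i}=\eta,\Delta_i,\cS_i\,|\,\cW).
$$
Then $\mu_{B_i}(f_i)=0$. Given $\cW$, the event $\Delta_i$ is independent of the marks after $t_1$. So Lemma \ref{lem:smooth}(c) bounds each of the two terms by $\phi_iN^\eps\mu_{B_i}(\eta)$, and
$$
|f_i|\le N^\eps\phi_i .
$$
On $\cS_i\setminus\Delta_i$, the two processes agree on $B_i$ at time $t_2$. Hence $\varrho_i$ is within $\ell^1$-distance $2\alpha_i$ of $(1+f_i)\mu_{B_i}$. It follows that $\bigotimes_i\varrho_i$ is within $\ell^1$-distance $\prod_i(1+2\alpha_i)-1=O(1/N)$ of $\bigotimes_i(1+f_i)\mu_{B_i}$.

\emph{Step 3: averaging over the walk.} To prove \eqref{eq:main}, it now suffices to show that
$$
F=\dE'\Big[\ind_{\cA}\Big(\prod_i(1+f_i)-1\Big)\Big]=\sum_{I\ne\emptyset}F_I,
\qquad F_I=\dE'\Big[\ind_{\cA}\prod_{i\in I}f_i\Big],
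$$
tends to zero in $L^2(\bigotimes_i\mu_{B_i})$. The function $F_I$ depends only on the boxes indexed by $I$, and it is centered in each of them. So the $F_I$ are orthogonal.

The variables $\phi_i\ind_{\{\zeta_i'\le t+s\}}$ are determined by the walk and the updates during $[N,t_1]$. By Step 1 and Lemma \ref{lem:dec}(b),
$$
\|F_I\|_\infty\le8N^{\eps|I|}\,\dE\prod_{i\in I}\phi_i\le8\prod_{i\in I}2N^\eps\,\dE\phi_i .
$$
There are at most $N$ boxes. By \eqref{eq:phi} and the choice $b>1+2\eps$,
$$
\|F\|_2^2\le64\Big[\big(1+N^{2\eps-b+o(1)}\big)^N-1\Big]\to0 .
$$
This proves \eqref{eq:main}.

\emph{Step 4: conclusion.} Averaging \eqref{eq:main} over $\xi$ with law $\mu$ shows that $\mu_A$ is also within $o(1)$ of $\bigotimes_i\mu_{B_i}$. So \eqref{eq:main} holds with $\mu_A$ in place of the product.

Start from $(\xi,x)$, and condition on the walk and the marked updates during $[t_2,t_3]$. Their law is at most twice their law under $\dP$. By Lemma \ref{lem:sparse}, with probability $1-o(1)$ the state $(\sigma_{t_3},X_{t_3})$ is then a given function of $\sigma_{t_2}|_A$ for some sparse set $A$. By the Markov property of the walk, the conditioning affects $\sigma_{t_2}$ only through $y=X_{t_2}$. So the conditional law of $\sigma_{t_2}|_A$ is within $o(1)$ of $\mu_A$, which is the conditional law of $\sigma'_{t_2}|_A$.

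The law of $(\sigma_{t_3},X_{t_3})$ is therefore within $o(1)$ of $\mu\times p_{t_3}(x,\cdot)$, and hence of $\Pi$. Finally $t_3=bt_*+O(\eps t_*)$. Let $\eps\downarrow0$ and then $b\downarrow1$.
\end{proof}

\section{Examples}

\subsection{Independent lamps}
Let $\beta=0$ and $d\ge3$. A site is alive exactly when it has not been updated. The number of interlacement lamplighters that reach the origin is Poisson with mean $2du/\gamma_d$. Each of them spends an exponential time of mean $\gamma_d/(2d)$ there, so it updates the lamp with probability $\gamma_d/(2d+\gamma_d)$. Therefore
$$
\frac1{\lambda_*}=1+\frac{\gamma_d}{2d},
\qquad
\tmix(\delta)\sim\frac12\Big(1+\frac{\gamma_d}{2d}\Big)N\log N .
$$
This is the form that the result of \cite{MP} takes for our rates. The term $1$ is present because a visit need not produce an update.

\subsection{Near the critical temperature}
Let $h=0$. The function $\sum_z\sigma(z)$ has Dirichlet form at most one. So at every temperature
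\begin{equation}\label{eq:chi}
\trel\ge\var_\mu\Big(\sum_z\sigma(z)\Big)=N\sum_z\mu(\sigma(0)\sigma(z)).
\end{equation}
By the Griffiths inequalities, correlations on the torus dominate those in a box with free boundary conditions. For $d\ge3$ and $\beta<\beta_c$ this gives $1/\lambda_*\ge\chi(\beta)$, where $\chi$ is the susceptibility on $\dZ^d$. The constant in front of $N\log N$ therefore diverges as $\beta\uparrow\beta_c$. In contrast, the constant in Theorem \ref{th:two} is the same for all $\beta<\beta_c$.

\subsection{The coexistence segment}
Let $d\ge2$, $h=0$ and $\beta\ge\beta_c$. In a box with free boundary conditions, the correlations between the center and the boundary sites have a sum bounded below, uniformly in the size of the box (see \cite{DCT}). Summing over the radii up to $n/3$ in \eqref{eq:chi} gives $\trel\ge cn^{d+1}$, and so $\tmix(1/4)\ge cn^{d+1}$. Thus the orders of magnitude in Theorems \ref{th:two} and \ref{th:high} hold exactly when $h\ne0$ or $\beta<\beta_c$.

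\end{document}
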